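# On the Sample Complexity of Sparse Poisson Branching Structural Causal Models under Wide Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The Poisson Branching Structural Causal Model (PB-SCM) describes counts of events that trigger one another. Xiang et al. [2024] identify its structure from local probability generating functions (PGFs), and they name two limitations: the estimated PGF scales poorly with the number $d$ of variables, and hidden confounders are excluded. We determine how far both can be removed together, for observed graphs of bounded degree with non-degenerate parameters and bounded means. We allow any number of hidden confounders, provided that each is *wide*: one of its events directly triggers at least $w$ observed events on average, where $w$ exceeds a constant. Local PGFs still identify the same structure, but their empirical versions need $e^{\Omega(d)}$ samples. We prove that the minimax sample size is $\exp(\Theta(\sqrt{d/w}))$, up to a factor $O(\log d)$. If the variance of the total count is also at most $v$, where $v\ge d$, the exponent becomes $\min\{(d/w)^{1/2},(v/w^2)^{1/3}\}$. The lower bound holds for every method, even for orienting one edge of a known three-edge skeleton. It uses hidden intermediate vertices in general. For $v=d$, independent confounders already force the same cost for detecting an edge.

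## 1 Introduction

Many count data sets record events that set off other events, such as alarms in a communication network or actions in an online shop. The PB-SCM of Qiao et al. [2024] models such data by letting events arise spontaneously at each vertex of a directed acyclic graph (DAG) and pass along each edge with a fixed probability. Xiang et al. [2024] derived its PGF in closed form. They then introduced the *local PGF*, in which all but two or three arguments are set to zero. From it they recover the skeleton and the direction of every edge whose head has a second parent.

Their conclusion asks for a sample-efficient way to estimate the PGF, and notes that causal sufficiency restricts the method. The first difficulty is severe. The empirical local PGF uses only those observations in which every other variable is zero, and these are exponentially rare in $d$.

The same zeros, however, protect against confounding. Suppose that an unrecorded power dip sets off alarms on many devices. An observation in which almost every device is silent is then unlikely to contain a dip. The local PGF therefore filters out such confounders without modelling them, however many there are. This raises the question of whether the protection must cost exponentially many samples.

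We show that the cost can be reduced to a stretched exponential and no further. Assume bounded degree, non-degenerate parameters and bounded means (Definition 2). We make three contributions.

1. We prove that local PGFs identify the structure when all confounders are sufficiently wide (Theorem 1). We also estimate the required coefficients to constant accuracy from $e^{O(\sqrt d)}$ samples (Theorem 2).
2. We construct models with different observed graphs whose laws are within $e^{-\Omega(\sqrt d)}$ in total variation, for any constant width. They include a pair in which an identifiable edge is reversed (Theorem 3). Independent confounders achieve $e^{-\Omega(d^{1/3})}$ for the presence of an edge (Theorem 4).
3. We determine the exponent of the minimax sample size, up to constants, as a function of dimension, width and variance (Theorem 5). Without a variance bound, polynomially many samples suffice exactly when $w=\Omega(d/\log^2 d)$.

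## 2 Related work

Qiao et al. [2024] orient edges of a PB-SCM by cumulants, and Gao et al. [2026] obtain full identifiability when the noise is not Poisson. The closest work is Qiao et al. [2026], who use local PGFs to give identifiability conditions for three-variable structures under latent confounding. Our width condition is a different assumption, and our subject is the sample size. We know of no earlier subexponential estimator of the local PGF and no lower bound for this problem. For fully observed Poisson networks of bounded degree, the bounds of Park and Park [2018] and Ghoshal and Honorio [2016] are polylogarithmic in $d$. Work on pervasive confounding typically limits the number of hidden factors or classes (Frot et al. [2019], Agrawal et al. [2023], Mazaheri et al. [2023]). We impose no such limit.

Estimating a coefficient of a log-PGF is a decompounding problem (Buchmann and Grübel [2003], Duval [2014]). Our analytic approach comes from noisy population recovery, whose sample complexity at constant accuracy and noise level is $\exp(\Theta(d^{1/3}))$ (Polyanskiy et al. [2017], De et al. [2017]). Those papers use continuation from a short arc of the unit circle, and De et al. use polynomials with a high-order zero at 1, following Borwein and Erdélyi [1997] and Borwein et al. [1999]. We use both ideas. Our explicit polynomial is that of Špalek [2008], our continuation formula is Carleman's (see Aizenberg [1993]), and the orthogonal expansion in Appendix B.4 follows the moment-matching method of Cai and Low [2011].

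The obstacle specific to our problem is that a hidden event propagates along the observed edges. The perturbations that confounders can produce therefore depend on the graph they are meant to conceal. Lemma 3 overcomes this. Confounders of many different sizes then raise the exponent from $1/3$ to $1/2$.

## 3 Poisson Branching Structural Causal Model with Wide Confounders

### 3.1 Problem Formulation

Write $[d]=\{1,\dots,d\}$, $|x|=\sum_i x_i$ and $z^x=\prod_i z_i^{x_i}$, and let $e_i$ be the $i$-th unit vector.

**Definition 1** (PB-SCM with hidden vertices). *Take a DAG on $[d]\cup H$, where $H$ is finite and no edge leads from $[d]$ to $H$. Each vertex satisfies*

$$X_j=\sum_{i\in Pa(j)}\alpha_{i,j}\circ X_i+\epsilon_j,\qquad \epsilon_j\sim \mathrm{Pois}(\mu_j),$$

*where $\alpha_{i,j}\in(0,1]$, $\mu_j\ge0$, and $\alpha\circ X$ is a sum of $X$ Bernoulli$(\alpha)$ variables. All noise and Bernoulli variables are independent. Only $\mathbf X=(X_1,\dots,X_d)$ is observed. The observed graph $\mathcal G$ is the subgraph induced on $[d]$.*

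Set $\alpha_{i,j}=0$ for absent edges. A hidden vertex $h$ is a *confounder* if $\mu_h>0$ and a *relay* otherwise. Its *width* is $\sum_{j\in[d]}\alpha_{h,j}$. Fix constants $\Delta\ge3$, $a\in(0,1/10]$ and $M\ge4$.

**Definition 2** (Model class). *For $d\ge4$, $w\ge1$ and $v\in[d,\infty]$, the class $\mathcal M(d,w,v)$ consists of the models that satisfy:*

- *(A1) Every vertex of $\mathcal G$ has at most $\Delta$ neighbours in $\mathcal G$ and has $\mu_i\ge a$. Every edge of $\mathcal G$ has $\alpha_{i,j}\in[a,1-a]$.*
- *(A2) $\mathbb E X_i\le M$ for all $i\in[d]$.*
- *(A3) Every confounder has width at least $w$.*
- *(A4) $\operatorname{Var}|\mathbf X|\le v$.*

Condition (A4) is vacuous when $v=\infty$. The *pattern* of $\mathcal G$ is its skeleton together with the directions of all edges whose head has at least two parents in $\mathcal G$. This is what Xiang et al. [2024, Theorems 4 and 7] identify when $H=\emptyset$.

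**Goal.** Determine the least number $m^*(d,w,v)$ of i.i.d. observations from which some algorithm, possibly randomized, returns the pattern with probability at least $2/3$ for every model in $\mathcal M(d,w,v)$.

We use the abbreviations

$$\delta=a^{4\Delta+1},\qquad w_0=3+\log\frac{4M}{\delta},\qquad \kappa=\min\Big\{\Big(\frac dw\Big)^{1/2},\Big(\frac v{w^2}\Big)^{1/3}\Big\}.$$

The letters $c,C$ denote positive constants, absolute unless stated otherwise.

### 3.2 Preliminary

By Xiang et al. [2024, Theorem 1], the PGF $G_{\mathbf X}(z)=\mathbb E z^{\mathbf X}$ is

$$G_{\mathbf X}(z)=\exp\Big\{\sum_{r\in[d]\cup H}\mu_r(T_r-1)\Big\},\qquad T_r=z_r\prod_{j\in Ch(r)}(1-\alpha_{r,j}+\alpha_{r,j}T_j),\tag{1}$$

where we put $z_h=1$ for hidden $h$.

The polynomial $T_r$ is the PGF of the *cascade* $Y^r$ caused by one event at $r$. To construct it, give each nontrivial directed path from $r$ an independent Bernoulli variable, with the coefficient of its last edge as parameter. Call a path *open* if the variables of all its nontrivial initial segments equal 1. Then $Y^r_j$, for $j\in[d]$, is the number of open paths that end at $j$.

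For $x\ne0$ put $\nu(x)=\sum_r\mu_r\,\mathbb P(Y^r=x)$. Then

$$\log G_{\mathbf X}(z)=\sum_x\nu(x)(z^x-1),\qquad \mathbb EX_i=\sum_x\nu(x)x_i,\qquad \operatorname{Var}|\mathbf X|=\sum_x\nu(x)|x|^2.\tag{2}$$

The local PGF of $L\subseteq[d]$ is $G_{\mathbf X}$ with $z_l=0$ for all $l\notin L$. If $y\ne0$ is supported in $L$, the coefficient of $z^y$ in its logarithm is $\nu(y)$.

## 4 Sample Complexity of Structure Learning Using the Local PGF

We first give an example. We then treat identifiability, estimation and lower bounds, and finally combine them. The longer proofs are in the appendix.

### 4.1 Motivating Example

Let all observed noise rates be $1/10$, and put $u=\prod_{l\ge3}(1-p+pz_l)$ with $p=w/(d-2)$. Consider two models. Each has one confounder of rate $1/90$, with coefficient $p$ to every vertex $l\ge3$.

- In the first, the only observed edge is $1\to2$, with coefficient $1/10$. The confounder also triggers vertex 1 with probability one.
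- In the second, there is no observed edge. The confounder also triggers vertices 1 and 2 with probability one.

By (1), the two log-PGFs differ by

$$\tfrac1{100}\,z_1(z_2-1)\,(1-u).$$

Marginalizing sets $u=1$, so $(X_1,X_2)$ has the same law in both models. Passing to the local PGF gives $u\le e^{-w}$, which exposes the edge.

With more confounders we can replace $1-u$ by a polynomial $f(u)$ that has $f(0)=1$ and is extremely flat at $u=1$. Further confounders make both PGFs very small on the part of the circle $|u|=1$ away from 1. The local PGFs then still differ, while the laws nearly coincide.

### 4.2 Identifiability

A *probe* is a vector of one of three types, with $i,j,k$ distinct.

| Probe $y$ | Used when | Called *present* if |
|---|---|---|
| $e_i+e_j$ | always | $i,j$ are adjacent |
| $e_i+e_j+2e_k$ | $i,j,k$ form a triangle | $i\to k\leftarrow j$ |
| $e_i+e_j+e_k$ | $i-k-j$, with $i,j$ non-adjacent | not $i\to k\leftarrow j$ |

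The present probes determine the pattern. When $H=\emptyset$, the three rank conditions of Xiang et al. [2024] test whether $\nu(y)=0$ for these vectors.

We need a family that interpolates between the local and the marginal PGF. For $y\neq0$ with support $L$, and for $S\subseteq[d]\setminus L$, define

$$h_{y,S}(t)=\sum_{x:\;x_L=y_L,\;x_S=0}\nu(x)\,t^{|x|-|y|}.\tag{3}$$

This is the coefficient of $z^y$ in $\log G_{\mathbf X}$ after the arguments in $S$ are set to $0$ and those outside $L\cup S$ to $t$. In particular, $h_{y,S}(0)=\nu(y)$.

**Theorem 1** (Identifiability under wide confounding). *Assume (A1)–(A3). Let $y$ be a probe with support $L$, and let $t\in[0,1]$.*

1. *If $y$ is present, then $h_{y,S}(t)\ge\delta$ for every $S$.*
2. *If $y$ is not present, then $h_{y,S}(t)\le Me^{-(1-t)(w-3)}$, provided that $t=0$ or that $S$ contains all neighbours of $L$ in $\mathcal G$ outside $L$.*

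*Hence, for $w\ge w_0$, a probe is present if and only if $\nu(y)>\delta/2$, and the local PGFs of at most three vertices determine the pattern.*

### 4.3 Estimating the Local Probability Generating Function

For $|L|\le3$, the empirical local PGF vanishes identically unless some observation is zero outside $L$. Under (A1), each observation has this property with probability at most $e^{-a(d-3)}$. The empirical local PGF therefore needs $e^{\Omega(d)}$ samples.

We instead estimate $h_{y,S}$ on a short arc of the unit circle around 1, where the PGF is much larger, and continue it analytically to $t$. The estimator is given explicitly in (A.1).

**Theorem 2** (Subexponential estimation). *Assume only (A2) and (A4). Let $1\le|y|\le4$, let $t=1-s$ with $s\in(0,1]$, and let $\varepsilon,\gamma\in(0,1/2]$. Put*

$$\ell=\log\frac{3M}{\varepsilon},\qquad \rho=\max\Big\{1,\ \min\Big\{\Big(\frac{Mds}{\ell}\Big)^{1/2},\Big(\frac{vs^2}{\ell}\Big)^{1/3}\Big\}\Big\},\qquad A=\ell\rho+M(|S|+4).$$

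*From $m\ge e^{CA}\log(1/\gamma)$ observations, $h_{y,S}(t)$ can be estimated within $\varepsilon$ with probability at least $1-\gamma$, in time polynomial in $m$ and $d$.*

With $t=0$ and $S=\emptyset$, this estimates $\nu(y)$ to constant accuracy from $\exp(O(\min\{\sqrt d,v^{1/3}\}))$ samples. No assumption on degrees or widths is needed.

### 4.4 Lower Bound

Call a DAG on $[d]$ *shallow* if all its edges lie within $\{1,2,3,4\}$ and it has no directed path with two edges.

**Theorem 3** (Indistinguishable graphs). *Suppose $\kappa\ge20$. For every shallow DAG $\mathcal G$ there is a model in $\mathcal M(d,w,v)$ with observed graph $\mathcal G$, with all observed coefficients and noise rates equal to $1/10$, and with $O(\kappa^5)$ hidden vertices, such that the observed laws of any two of these models satisfy*

$$\mathrm{TV}(P_{\mathcal G},P_{\mathcal G'})\le Ce^{-c\kappa}.$$

The theorem applies, for example, to

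$$1\to2\leftarrow3\to4\qquad\text{and}\qquad 1\leftarrow2\to3\leftarrow4.$$

These graphs have the same skeleton. Both patterns orient the middle edge, in opposite directions. For $w\ge w_0$ this direction is identifiable with a constant margin, yet no method finds it from $o(e^{c\kappa})$ samples.

Theorem 3 also shows that the exponent in Theorem 2 is optimal for local PGFs at small constant accuracy. Take $w=12$ and $M=4$. Then $\nu(e_1+e_2)\ge1/100$ for the graph with the single edge $1\to2$. For the empty graph, Theorem 1 gives $\nu(e_1+e_2)\le4e^{-9}<1/1000$. Estimating this coefficient within $1/300$ therefore takes $\exp(\Omega(\min\{\sqrt d,v^{1/3}\}))$ samples.

The models of Theorem 3 use relays. For $v=d$, a few independent Poisson confounders suffice to conceal an edge.

**Theorem 4** (Independent confounders). *Suppose $K=\lfloor(d/w^2)^{1/3}/10\rfloor\ge2$. There are two models in $\mathcal M(d,w,d)$, each with at most $4(K+1)$ hidden vertices and no edges between them, whose observed laws are within $4^{-K}$ in total variation. One has the single observed edge $1\to2$, and the other has no observed edge.*

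### 4.5 Learning Causal Structure with the Optimal Exponent

**Algorithm 1: Pattern recovery under wide confounding**

**Input:** the data and the parameters of the class, with $w\ge w_0$. **Output:** a pattern.

1. Set $t=1-\log(4M/\delta)/(w-3)$.
2. To test a probe $y$, estimate $h_{y,S}(t)$ within $\delta/4$ for every $S$ with $|S|\le3\Delta$. Declare $y$ present if all these estimates exceed $\delta/2$.
3. Test all probes $e_i+e_j$ to obtain the skeleton.
4. For each pair of edges $i-k-j$, test the applicable three-vertex probe. Orient $i\to k\leftarrow j$ when the table in Section 4.2 implies it.

Steps 3 and 4 follow the scheme of Xiang et al. [2024]. The choice of $t$ suppresses the hidden cascades, and the set $S$ blocks the observed ones.

**Theorem 5** (Minimax sample size). *For all $d\ge4$, $w\ge w_0$ and $v\in[d,\infty]$,*

$$c\,e^{c\kappa}\;\le\; m^*(d,w,v)\;\le\; e^{C(1+\kappa)}\log d,$$

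*where $c$ is absolute and $C$ depends only on $\Delta$, $a$ and $M$. Algorithm 1 attains the upper bound.*

*Proof.* There are at most $(d+1)^{3\Delta+4}$ pairs $(y,S)$ with $|y|\le4$ and $|S|\le3\Delta$. Apply Theorem 2 to each, with $\varepsilon=\delta/4$ and $\gamma=(d+1)^{-3\Delta-4}/3$. Since $w\ge w_0\ge6$, we have $s\le\min\{1,2\log(4M/\delta)/w\}$, and so $A\le C(1+\kappa)$. With probability at least $2/3$, all estimates are accurate. By Theorem 1, every estimate for a present probe is then at least $3\delta/4$, while any other probe has an estimate of at most $\delta/2$. This proves the upper bound.

For the lower bound, first let $\kappa\ge20$ and take two shallow graphs with different patterns. Success with probability $2/3$ on both requires

$$\tfrac13\le \mathrm{TV}(P_{\mathcal G}^{\otimes m},P_{\mathcal G'}^{\otimes m})\le m\,Ce^{-c\kappa}.$$

For $\kappa<20$ it suffices that $m^*\ge1$, which holds because the class contains unconfounded models with different patterns. $\square$

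The two extreme variance bounds give the following regimes as $d\to\infty$.

| Variance bound | $m^*$ for constant $w\ge w_0$ | $m^*$ is polynomial in $d$ if and only if |
|---|---|---|
| none | $\exp(\Theta(d^{1/2}))$ | $w=\Omega(d/\log^2d)$ |
| $v=d$ | $\exp(\Theta(d^{1/3}))$ | $w=\Omega(\sqrt d/\log^{3/2}d)$ |

By Theorem 4, the second row also holds for the subclass with no edges between hidden vertices.

**Complexity Analysis.** Algorithm 1 computes $d^{O(\Delta)}$ estimates, so it runs in time polynomial in $m$ and $d$ for fixed $\Delta$. For constant width one may use only $t=0$ and $S=\emptyset$. This needs $O(d^2)$ estimates and still has the optimal exponent up to a constant.

## 5 Conclusion

For sparse, non-degenerate PB-SCMs with bounded means, the local PGF identifies the pattern under any number of sufficiently wide confounders. Its cost can be lowered from $e^{\Omega(d)}$ to $e^{O(\sqrt d)}$ samples. At constant width, no method improves on this by more than a constant factor in the exponent.

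These are worst-case results. We have not optimized the constants or evaluated the estimator on data. The lower bounds need hidden vertices and do not apply to causally sufficient models. For independent confounders of constant width with no variance bound, we place $\log m^*$ only between the orders $d^{1/3}$ and $d^{1/2}$, and its exact order remains open.

# Appendix

## A Proof of Identifiability and Estimation

### A.1 Proof of Theorem 1

Split $\nu=\nu^{\mathrm{obs}}+\nu^{\mathrm{hid}}$ according to whether the cascade starts at an observed or a hidden vertex. Split $h_{y,S}$ in the same way. A cascade that starts at an observed vertex stays in $\mathcal G$.

**Present probes.** Each present probe is the count vector of a specific cascade:

- For an edge, its tail triggers its head.
- For a triangle with sink $k$ and, say, $i\to j$, the event at $i$ triggers $j$ and $k$, and the event at $j$ triggers $k$.
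- For a chain or a fork, the cascade starts at its root and uses both edges.

No other event is triggered. The cascade has at most four events, so it prescribes at most $4\Delta$ Bernoulli outcomes, each of probability at least $a$. Its root has rate at least $a$. Hence $\nu(y)\ge\delta$. All terms of (3) are nonnegative, which proves part 1.

**Other probes, observed part.** In a cascade confined to $L$, the count at a vertex is at most the number of directed paths within $L$ from the root to that vertex. Two non-adjacent vertices, or an unshielded collider, contain no root that reaches all of $L$. In a triangle, only the sink can be reached by two paths. Thus $\nu^{\mathrm{obs}}(y)=0$ when $y$ is not present, which handles $t=0$.

Now let $S$ contain the neighbours of $L$ outside $L$. The support of an observed cascade is connected in $\mathcal G$. If it contains $L$ and avoids $S$, it equals $L$. So $h^{\mathrm{obs}}_{y,S}(t)=\nu^{\mathrm{obs}}(y)=0$.

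**Hidden part.** Fix $i\in L$ and a confounder $r$. Let $B$ be the number of vertices of $[d]\setminus L$ triggered directly by the initial event at $r$. With $0^0=1$,

$$\mathbf 1\{Y^r_L=y_L,\ Y^r_S=0\}\,t^{|Y^r|-|y|}\le Y^r_i\,t^B.$$

The variable $B$ is a sum of independent Bernoulli variables. Conditioning on one path being open sets at most one of them to 1 and leaves the others unchanged, so it cannot increase $\mathbb Et^B$. Summing over the paths from $r$ to $i$ gives $\mathbb E[Y_i^rt^B]\le\mathbb EY_i^r\cdot\mathbb Et^B$. By (A3) and $|L|\le3$,

$$\mathbb Et^B=\prod_{l\in[d]\setminus L}\big(1-(1-t)\alpha_{r,l}\big)\le e^{-(1-t)(w-3)}.$$

Finally, $\sum_r\mu_r\mathbb EY^r_i\le\mathbb EX_i\le M$. This proves part 2. For $t=0$ and $w\ge w_0$ the bound is at most $\delta/4$, which gives the last assertion. $\square$

### A.2 Proof of Theorem 2

Write $h=h_{y,S}$ and let $L$ be the support of $y$. By (2) and (A2), $|h|\le M$ on the closed unit disc. Put $\theta_0=s/\rho$ and $I=\{e^{\mathrm i\theta}:|\theta|<\theta_0\}$.

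**Step 1: estimation on the arc.** For $0\le x\le y_L$ and $|\zeta|=1$, define

$$g_x(\zeta)=\mathbb E\big[\mathbf 1\{\mathbf X_L=x,\ \mathbf X_S=0\}\,\zeta^{|\mathbf X|-|x|}\big],$$

and let $\hat g_x(\zeta)$ be the corresponding sample mean. There are at most 16 such $x$. By (2), $h(\zeta)$ is the coefficient of $z^y$ in the formal series

$$\log\Big(1+\sum_{0\ne x\le y_L}\frac{g_x(\zeta)}{g_0(\zeta)}\,z_L^x\Big).$$

This coefficient is a polynomial of degree at most four in the ratios $g_x/g_0$, with absolutely bounded coefficients. Let $\hat h(\zeta)$ be the same polynomial in the ratios $\hat g_x/\hat g_0$, or $0$ if $\hat g_0=0$.

Let $\zeta=e^{\mathrm i\theta}\in I$. By (2) and the inequality $1-\cos b\le\min\{|b|,b^2\}$,

$$-\log|g_0(\zeta)|\le\sum_{x:\,x_{L\cup S}\ne0}\nu(x)+\sum_x\nu(x)\big(1-\cos(\theta|x|)\big)\le M(|S|+4)+\min\{Md\theta_0,v\theta_0^2\}.$$

The definition of $\rho$ makes the minimum at most $\ell\rho$. Hence $|g_0|\ge e^{-A}$ on $I$.

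Suppose that $|\hat g_x(\zeta)-g_x(\zeta)|\le\tau\le e^{-A}/2$ for all $x$. The true and empirical ratios then have modulus at most $2e^A$ and differ by at most $4\tau e^{2A}$. Therefore

$$|\hat h(\zeta)-h(\zeta)|\le C_1\tau e^{5A}$$

for an absolute constant $C_1\ge1$.

**Step 2: continuation.** Let $\Pi$ be the probability law on the unit circle with density $(1-t^2)/(2\pi|e^{\mathrm i\theta}-t|^2)$. Define

$$\Omega(\zeta)=\frac{\theta_0}\pi+\frac2\pi\sum_{k\ge1}\frac{\sin k\theta_0}{k}\,\zeta^k=\frac{\theta_0}\pi+\frac{\log(1-\zeta e^{-\mathrm i\theta_0})-\log(1-\zeta e^{\mathrm i\theta_0})}{\pi\mathrm i}.$$

This function is analytic in the disc and continuous up to the circle except at $e^{\pm\mathrm i\theta_0}$. Its real part is the Poisson integral of $\mathbf 1_I$. In particular, $\omega:=\Omega(t)=\Pi(I)$.

On $I$ we have $|e^{\mathrm i\theta}-t|^2\le s^2+\theta^2\le2s^2$. Since $1-t^2\ge s$, it follows that $\omega\ge\theta_0/(2\pi s)=1/(2\pi\rho)$.

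Put $W=\exp\{\ell(\Omega/\omega-1)\}$. Then $W(t)=1$ and $|W|\le e^{2\pi\ell\rho}\le e^{7A}$. On the circle outside the closure of $I$, we have $|W|=e^{-\ell}$. The Poisson formula for the bounded analytic function $hW$ gives $h(t)=\int hW\,d\Pi$, so

$$\Big|h(t)-\int_I hW\,d\Pi\Big|\le Me^{-\ell}=\frac\varepsilon3.$$

**Step 3: the estimator.** Draw $J=\lceil2e^{16A}\log(4/\gamma)\rceil$ independent points $\zeta_j\sim\Pi$, independently of the data, and output

$$\operatorname{Re}\ \frac1J\sum_{j=1}^J\mathbf 1\{\zeta_j\in I\}\,W(\zeta_j)\,\hat h(\zeta_j).\tag{A.1}$$

With $h$ in place of $\hat h$, the summands are bounded by $Me^{7A}$. Note that $\varepsilon/3\ge Me^{-A}$. By Hoeffding's inequality, the real part of their average is within $\varepsilon/3$ of $\operatorname{Re}\int_IhW\,d\Pi$, except with probability $\gamma/2$.

Take $\tau=e^{-13A}/C_1$. Given the points, apply Hoeffding's inequality to real and imaginary parts. It shows that $|\hat g_x(\zeta_j)-g_x(\zeta_j)|\le\tau$ for all $x$ and $j$, except with probability $64Je^{-m\tau^2/4}$. This is at most $\gamma/2$ when $m\ge e^{CA}\log(1/\gamma)$. By Step 1, replacing $h$ by $\hat h$ then changes the average by at most $C_1\tau e^{12A}=e^{-A}\le\varepsilon/3$.

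The three errors add up to at most $\varepsilon$. The computation takes $O(md+mJ)$ arithmetic operations and evaluations of elementary functions, and $J\le m$ for large enough $C$. $\square$

## B Proof of the Lower Bounds

For a power series $F$, let $\|F\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and every PGF has norm 1. The total variation distance of two laws is half the norm of the difference of their PGFs. We write $F\succeq0$ if all coefficients of $F$ are nonnegative.

### B.1 A Flat Polynomial

The first lemma is the construction of Špalek [2008], with the estimates that we need.

**Lemma 1.** *For $K\ge2$ there is a polynomial $f(t)=\sum_nc_nt^n$, with exponents in $\mathcal N=\{0,2\}\cup\{k^2:1\le k\le K\}$, such that $c_0=1$,*

$$\sum_nc_nP(n)=0\quad\text{for every polynomial }P\text{ of degree at most }K,$$

*and*

$$\sum_{n\ge1}|c_n|\le18,\qquad\sum_nn|c_n|\le24K,\qquad\sum_nn^2|c_n|\le40K^3.$$

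*Proof.* Let $\pi_n=\prod_{n'\in\mathcal N\setminus\{n\}}(n-n')$ and $c_n=\pi_0/\pi_n$. The sum $\sum_nP(n)/\pi_n$ is a divided difference on $K+2$ points, so it vanishes when $\deg P\le K$. Direct multiplication gives

$$|\pi_0|=2(K!)^2,\qquad|\pi_{k^2}|=\tfrac12|k^2-2|\,(K-k)!\,(K+k)!,\qquad|\pi_2|=2\prod_{k=1}^K|k^2-2|.$$

Hence $|c_{k^2}|\le4/|k^2-2|$. This is $4$ for $k=1$ and at most $8/k^2$ for every $k$. Also

$$|c_2|=\prod_{k=2}^K(1-2/k^2)^{-1}\le\prod_{k\ge2}(1-1/k^2)^{-3}=8.$$

Summing gives the three bounds. $\square$

Write $f=1+f^+-f^-$, where $f^+$ and $-f^-$ collect the positive and negative terms of positive degree. Since $f(1)=0$, we have $f^-(1)=\|f\|/2\le10$.

**Lemma 2.** *The PGF $q(t)=\exp\{\sum_{n=1}^K(t^n-1)\}$ satisfies $\|qf\|\le Ce^{-cK}$.*

*Proof.* We first bound $qf$ at $e^{\mathrm i\theta}$. By symmetry, take $\theta\in[0,\pi]$.

If $\theta\le1/(8K)$, subtract from each $e^{\mathrm in\theta}$ its Taylor polynomial of degree $K$. Lemma 1 gives

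$$|f(e^{\mathrm i\theta})|\le18\,\frac{(K^2\theta)^{K+1}}{(K+1)!}\le18\,(e/8)^{K+1}\le18e^{-K}.$$

For larger $\theta$, use $|q(e^{\mathrm i\theta})|=e^{-D}$ with $D=\sum_{n=1}^K(1-\cos n\theta)$. If $1/(8K)\le\theta\le\pi/K$, then

$$D\ge\frac{2\theta^2}{\pi^2}\sum_{n=1}^Kn^2\ge\frac{K}{1000}.$$

If $\theta\ge\pi/K$, then $\sum_{n=1}^K\cos n\theta\le1/(2\sin(\theta/2))\le K/2$, so $D\ge K/2$.

Since $|q|\le1$ and $|f|\le19$ on the circle, we obtain $|qf|\le19e^{-K/1000}$ there.

Let $b_j$ be the coefficients of $qf$. Then $\sum_jj|b_j|\le q'(1)\|f\|+\sum_nn|c_n|\le43K^2$. For an integer $N\ge1$, apply Cauchy–Schwarz and Parseval's identity to the terms with $j<N$, and this moment bound to the rest:

$$\|qf\|\le19\sqrt N\,e^{-K/1000}+43K^2/N.$$

Take $N=\lceil e^{K/1000}\rceil$. $\square$

### B.2 A Series Compatible with Every Shallow Graph

For a shallow graph $\mathcal G$ with all coefficients $1/10$, let $T_1,\dots,T_4$ be given by (1). Put

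$$F_{\mathcal G}=\frac1{10}\sum_{i=1}^4T_i,\qquad\Phi=\sum_{k\ge1}\Big(\frac{z_1+z_2+z_3+z_4}9\Big)^k.$$

On these four vertices, confounders contribute nonnegative combinations of the products $T^y=\prod_iT_i^{y_i}$, which depend on $\mathcal G$. The next lemma shows that the single series $\Phi$ has this form for every shallow graph.

**Lemma 3.** *For every shallow $\mathcal G$ there are numbers $\varphi_y\ge0$ with $\Phi=\sum_{y\ne0}\varphi_yT^y$. They satisfy $\varphi_{e_i}\ge1/9$ and $\sum_{|y|>K}\varphi_y\le8\cdot2^{-K}$.*

*Proof.* Let $U\subseteq[4]$ be the set of vertices that have a child, and let $V=[4]\setminus U$. All children lie in $V$. With $b(z)=(9+z)/10$,

$$T_j=z_j\quad(j\in V),\qquad T_i=z_i\prod_{j\in Ch(i)}b(z_j)\quad(i\in U).$$

Put $R=(1-\sum_{j\in V}z_j/9)^{-1}$. As formal power series,

$$1+\Phi=R\sum_{k\ge0}\Big(\frac19\sum_{i\in U}z_iR\Big)^k,\qquad z_iR=T_i\cdot\frac{R}{\prod_{j\in Ch(i)}b(z_j)}.$$

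It suffices to show that the last fraction has nonnegative coefficients in the variables $z_j=T_j$, $j\in V$. Induction with the identity

$$\frac1{1-x-x'}=\frac1{(1-x)(1-x')}\sum_{k\ge0}\Big(\frac{xx'}{(1-x)(1-x')}\Big)^k$$

shows that $R=R_1\prod_{j\in V}(1-z_j/9)^{-1}$ with $R_1\succeq0$. Each factor $1/b(z_j)$ is then absorbed, because

$$\frac1{(1-z/9)\,b(z)}=\frac{10/9}{1-z^2/81}\succeq0.$$

Comparing linear terms gives $\varphi_{e_i}=\frac19(10/9)^{|Ch(i)|}\ge1/9$. All series involved have nonnegative coefficients, so we may evaluate at $z=(2,2,2,2)$. There every $T_i$ is at least 2 and $\Phi=8$. Hence $\sum_y\varphi_y2^{|y|}\le8$, which gives the tail bound. $\square$

Let $\Phi_{\mathcal G}=\sum_{1\le|y|\le K}\varphi_yT^y$. Then $\Phi_{\mathcal G}-F_{\mathcal G}$ is a nonnegative combination of the $T^y$. Moreover, $\Phi-\Phi_{\mathcal G}\succeq0$ and $\|\Phi-\Phi_{\mathcal G}\|\le8\cdot2^{-K}$.

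We also need to pass from log-PGFs to laws.

**Lemma 4.** *Let $B,\Psi,\Psi'$ be polynomials with $B\succeq0$, $\Psi-B\succeq0$ and $\Psi'-B\succeq0$. Put $Q=e^{B-B(\mathbf 1)}$, $\Lambda=\Psi-\Psi(\mathbf 1)$ and $\Lambda'=\Psi'-\Psi'(\mathbf 1)$. Then*

$$\|e^\Lambda-e^{\Lambda'}\|\le\|Q\,(\Lambda-\Lambda')\|.$$

*Proof.* We have $e^\Lambda-e^{\Lambda'}=\int_0^1(\Lambda-\Lambda')\,e^{\sigma\Lambda+(1-\sigma)\Lambda'}\,d\sigma$. Since $\sigma\Psi+(1-\sigma)\Psi'-B\succeq0$, the exponential in the integrand is $Q$ times a PGF. Take norms. $\square$

### B.3 Proof of Theorem 3

Let $K=\lfloor\kappa/10\rfloor\ge2$, $d'=d-4$ and $p=w/d'$. Then

$$d\ge400,\qquad K^2p\le\frac1{50},\qquad K^3w^2\le\frac v{1000}.\tag{B.1}$$

Call the vertices $5,\dots,d$ the *background*, and put $u=\prod_{l\ge5}(1-p+pz_l)$.

**Construction.** Give the edges of $\mathcal G$ coefficient $1/10$, and give all observed vertices noise rate $1/10$. The expression

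$$\sum_{n=1}^Ku^n+f^+(u)\,F_{\mathcal G}+f^-(u)\,(\Phi_{\mathcal G}-F_{\mathcal G})\tag{B.2}$$

is a sum of $O(K^5)$ terms $\lambda u^nT^y$ with $\lambda>0$, $1\le n\le K^2$ and $|y|\le K$.

Create $K^2$ background relays, each with coefficient $p$ to every background vertex. For each $i\in[4]$, create $K$ relays with coefficient 1 to $i$ and no other child. For each term $\lambda u^nT^y$, create a confounder of rate $\lambda$ with

- coefficient $p$ to every background vertex,
- coefficient 1 to $n-1$ background relays, and
- coefficient 1 to $y_i$ of the relays of vertex $i$, for each $i\in[4]$.

This confounder has width $d'p=w$, and by (1) its cascade has PGF $u^nT^y$. Thus (A1) and (A3) hold. The observed log-PGF is $\Lambda_{\mathcal G}=\Psi_{\mathcal G}-\Psi_{\mathcal G}(\mathbf 1)$, where

$$\Psi_{\mathcal G}=\frac1{10}\sum_{l\ge5}z_l+\sum_{n=1}^Ku^n+f(u)\,F_{\mathcal G}+f^-(u)\,\Phi_{\mathcal G}.\tag{B.3}$$

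**Moments.** Setting the background arguments to 1 reduces (B.3) to a constant plus $f^-(1)\Phi_{\mathcal G}$. The coefficients of the latter are at most those of $10\Phi$. By (2),

$$\mathbb EX_i\le10\,\partial_i\Phi(\mathbf 1)=3.6\quad(i\le4),\qquad\operatorname{Var}\sum_{i\le4}X_i\le10\sum_{k\ge1}k^2(4/9)^k\le38.$$

Let $\lambda_n$ be the total rate of the terms of (B.2) with exponent $n$. Since $F_{\mathcal G}(\mathbf 1)=2/5$ and $\Phi(\mathbf 1)=4/5$, we have $\lambda_n\le\mathbf 1\{n\le K\}+|c_n|$. Lemma 1 gives $\sum_nn\lambda_n\le25K^2$ and $\sum_nn^2\lambda_n\le41K^3$.

A cascade with exponent $n$ has mean $np$ at each background vertex. Its background total is binomial with mean $nw$, so its second moment is at most $2n^2w^2$. By (B.1),

$$\mathbb EX_l\le\tfrac1{10}+25K^2p\le1\quad(l\ge5),\qquad\operatorname{Var}|\mathbf X|\le2\Big(38+\frac d{10}+82K^3w^2\Big)\le v.$$

Thus (A2) and (A4) hold.

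**Distance.** For two shallow graphs, (B.3) and $f(1)=0$ give

$$\Lambda_{\mathcal G}-\Lambda_{\mathcal G'}=f(u)(F_{\mathcal G}-F_{\mathcal G'})+E-E(\mathbf 1),\qquad E=f^-(u)(\Phi_{\mathcal G}-\Phi_{\mathcal G'}).$$

Here $\|E\|\le160\cdot2^{-K}$ and $\|F_{\mathcal G}-F_{\mathcal G'}\|\le1$.

Apply Lemma 4 with $B=\sum_{n=1}^Ku^n$. Its hypotheses hold by the nonnegative form (B.2), and $Q=q(u)$. Because $u$ is a PGF, substituting it into a series cannot increase the norm. Therefore

$$2\,\mathrm{TV}(P_{\mathcal G},P_{\mathcal G'})\le\|q(u)f(u)\|+320\cdot2^{-K}\le\|qf\|+320\cdot2^{-K}.$$

Lemma 2 and $K\ge\kappa/20$ complete the proof. $\square$

### B.4 Proof of Theorem 4

For $v=d$ we have $\kappa=(d/w^2)^{1/3}$. So $K$, $d'$ and $p$ are as in Appendix B.3, and (B.1) holds.

**Construction.** Let $\mathcal G_1$ have the single edge $1\to2$, and let $\mathcal G_0$ be empty. Put $\Phi^\circ=\frac{10}9F_{\mathcal G_1}$. Then

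$$\Phi^\circ-F_{\mathcal G_1}=\tfrac19F_{\mathcal G_1},\qquad\Phi^\circ-F_{\mathcal G_0}=\tfrac1{90}(z_1z_2+z_2+z_3+z_4).$$

For each of the two graphs, both $F_{\mathcal G}$ and $\Phi^\circ-F_{\mathcal G}$ are thus nonnegative combinations of four products $T^y$ with $y\in\{0,1\}^4$.

For $0\le n\le K^2$ put $u_n=\prod_{l\ge5}(1-np+np\,z_l)$. Let $f[u]$ and $f^\pm[u]$ be obtained from $f$ and $f^\pm$ by replacing each $t^n$ with $u_n$. The expression

$$f^+[u]\,F_{\mathcal G}+f^-[u]\,(\Phi^\circ-F_{\mathcal G})$$

has at most $4(K+1)$ terms $\lambda u_nT^y$. Realize each by a parentless confounder of rate $\lambda$. Give it coefficient $np$ to every background vertex, and coefficient 1 to each $i$ with $y_i=1$. Its width is at least $nw\ge w$. With observed parameters $1/10$ as before, the log-PGF is $\Psi_{\mathcal G}-\Psi_{\mathcal G}(\mathbf 1)$, where now

$$\Psi_{\mathcal G}=\frac1{10}\sum_{l\ge5}z_l+f[u]\,F_{\mathcal G}+f^-[u]\,\Phi^\circ.$$

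We have $\Phi-\Phi^\circ\succeq0$. Under $u_n$, each background vertex has mean $np$, and the background total is binomial with mean $nw$. The moment bounds of Appendix B.3 therefore apply unchanged, and both models lie in $\mathcal M(d,w,d)$.

**Distance.** The log-PGFs differ by $f[u]\,(F_{\mathcal G_1}-F_{\mathcal G_0})$, and $\|F_{\mathcal G_1}-F_{\mathcal G_0}\|=1/50$. Lemma 4 with $B=\frac1{10}\sum_{l\ge5}z_l$ gives

$$\mathrm{TV}\le\tfrac1{100}\|Q\,f[u]\|,$$

where $Q$ is the PGF of independent variables $\xi_l\sim\mathrm{Pois}(1/10)$. Expand

$$f[u]=\sum_{S\subseteq\{5,\dots,d\}}\beta_{|S|}\prod_{l\in S}(z_l-1),\qquad\beta_k=\sum_nc_n(np)^k.$$

By Lemma 1, $\beta_k=0$ for $k\le K$, and $|\beta_k|\le18(K^2p)^k$ for $k>K$.

The signed measure with generating function $Q\prod_{l\in S}(z_l-1)$ has density $\prod_{l\in S}(10\xi_l-1)$ with respect to the law of $\xi$. These densities are orthogonal for different $S$ and have second moment $10^{|S|}$. By Cauchy–Schwarz, and since $\binom{d'}k\le(ed'/K)^k$ for $k>K$,

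$$\|Q\,f[u]\|^2\le\sum_{k>K}\binom{d'}k10^k\beta_k^2\le18^2\sum_{k>K}\Big(\frac{10eK^3w^2}{d'}\Big)^k\le18^2\sum_{k>K}16^{-k}.$$

The last step uses $K^3w^2\le d/1000\le d'/500$. Hence $\|Q\,f[u]\|\le5\cdot4^{-K}$, and $\mathrm{TV}\le4^{-K}$. $\square$
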